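# Tight Bit Bounds for Row-Normalized Matrix Sketching over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix sketch over a sliding window summarizes the last $N$ rows $A_W$ of a stream in $\mathbb R^d$ by a matrix $B$ with $\|A_W^\top A_W-B^\top B\|_2\le\varepsilon\|A_W\|_F^2$. For unit rows and sequence-based windows, the DS-FD algorithm of Yin et al. stores $O(d/\varepsilon)$ real numbers, while the accompanying lower bound is $\Omega(d/\varepsilon)$ bits.

We determine the number of bits needed in this setting for every failure probability $0\le\delta\le1/3$. For $\varepsilon\le1/100$ and $d,N\ge1/\varepsilon$, it is

$$\Theta\!\left(\frac d\varepsilon\,\log\Big(2+\min\Big\{\varepsilon N,\ \frac{\log(1/\delta)}{d}\Big\}\Big)\right).$$

Deterministic sketches therefore need a factor $\log(2+\varepsilon N)$ more than the known lower bound. Randomized sketches attain that bound exactly when $\log(1/\delta)=O(d)$. We count the memory kept between updates, allow unlimited computation, and fix the stream in advance. A clock and a random string are free; doing without them adds $O(\log N)$ bits to the upper bound.

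## 1 Introduction

**Table 1.** Space for sequence-based windows of unit rows, with $\varepsilon\le1/100$ and $d,N\ge1/\varepsilon$. Here $\Lambda=\min\{\varepsilon N,\log(1/\delta)/d\}$.

| Source | Failure probability | Space |
|---|---|---|
| DS-FD [18] | $0$ | $O(d/\varepsilon)$ real numbers |
| Lower bound [4, 18] | $0$ | $\Omega(d/\varepsilon)$ bits |
| Lower bound from counting [13] | $0$ | $\Omega(\varepsilon^{-1}\log\varepsilon N)$ bits |
| This paper | $0$ | $\Theta(\frac d\varepsilon\log(2+\varepsilon N))$ bits |
| This paper | $2^{-d}\le\delta\le1/3$ | $\Theta(d/\varepsilon)$ bits |
| This paper | $0\le\delta\le1/3$ | $\Theta(\frac d\varepsilon\log(2+\Lambda))$ bits |

Covariance sketches make it possible to analyze a stream of vectors without storing it. The standard deterministic sketch is Frequent Directions (FD) [8, 4], which keeps $O(1/\varepsilon)$ rows. Many applications need only recent data, which leads to the sliding window model.

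Wei et al. [14] adapted FD to windows at an extra cost in space. Yin et al. [18] removed that cost for unit rows with DS-FD, which records heavy directions as timestamped snapshots in the manner of Lee and Ting [7]. Later work extended the method to matrix products [16, 17] and reduced its update time [19]. These upper bounds count stored numbers. The lower bounds of [4, 18] count the bits needed to describe the answers.

Computing an answer can take more memory than describing it. Wang [13] proved that deterministically estimating the frequencies of $k$ symbols in a stream of length $n$ takes $\Omega(k\log(n/k))$ bits. With one-hot rows, this gives the third line of Table 1. His bound for parallel counters requires accuracy in every coordinate, which a spectral guarantee does not provide at the scale needed here. For randomized counters, Nelson and Yu [10] showed that a $\log\log(1/\delta)$ term is necessary, and Aden-Ali et al. [1] proved a direct sum theorem for it. Wu, Wang and Deng [15] found a gap between working memory and answer size in Gaussian mean estimation with limited samples.

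**Motivations.** Whether DS-FD can be improved depends on how much precision its $d/\varepsilon$ numbers need. The counting bounds suggest that some precision is necessary, but they lack the factor $d$. **How many bits does a window sketch need, and how does this depend on its reliability?**

### 1.1 Our Contributions

**Theorem 1.1.** *Let $0<\varepsilon\le1/100$, $d,N\ge1/\varepsilon$ and $0\le\delta\le1/3$. Put*

$$\Lambda=\min\{\varepsilon N,\ \log(1/\delta)/d\},$$

*with $\Lambda=\varepsilon N$ if $\delta=0$. In the model of Section 2.1, sketching a sequence-based window of unit rows with failure probability $\delta$ takes $\Theta(\frac d\varepsilon\log(2+\Lambda))$ bits.*

The following statements are under the same assumptions.

- **A stronger lower bound.** For $\delta=0$ and $N\ge d^2$, a sketch needs $\Omega(d/\varepsilon)$ words of $\log N$ bits. The proof uses a single window, so it also covers the ordinary streaming problem solved by FD. The factor $\log\varepsilon N$, which [18] obtained for time-based windows by using idle periods, is necessary without them.
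- **A threshold for randomization.** Extra precision becomes necessary once $\log(1/\delta)\gg d$, whatever the value of $\varepsilon$. Derandomizing by a union bound over our hard inputs would require $\log(1/\delta)\gg d/\varepsilon$. We avoid this loss by a change of measure that tilts just one row of the covariance.
- **A matching construction.** We give a sketch of $O(d/\varepsilon)$ bits with failure probability $2^{-d}$, and extend it to all $\delta$. It rests on a streaming mean estimator for arbitrary convex sets, whose memory depends on Gaussian width. The construction is not time-efficient.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. Logarithms have base two, but information is measured in nats. The constants $c_0,c_1,\dots$ and all implicit constants are absolute.

### 2.1 Problem Definition

**Problem 1.** One unit vector in $\mathbb R^d$ arrives at each time step. At each time $t\ge N$, the sketch returns a matrix $B$. For every fixed stream and every such $t$, with probability at least $1-\delta$,

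$$\|A_W^\top A_W-B^\top B\|_2\le\varepsilon N,$$

where $A_W$ consists of the last $N$ rows.

A sketch *uses $S$ bits* if it is in one of at most $2^S$ states between updates. Its transitions and answers may depend arbitrarily on the time and on a read-only random string.

### 2.2 Frequent Directions

The FD step with parameter $\ell$ acts on a positive semidefinite (PSD) matrix. Let $\lambda$ be its $(\ell+1)$-st largest eigenvalue, or $0$ if $d\le\ell$. The step replaces each eigenvalue $x$ by $\max\{x-\lambda,0\}$. This leaves rank at most $\ell$, moves the matrix by at most $\lambda$ in spectral norm, and lowers the trace by at least $\ell\lambda$.

We store such matrices by rounding them to a net. Let $\mathcal P(r,T)$ be the set of $d\times d$ PSD matrices with rank at most $r$ and trace at most $T$.

**Lemma 2.1.** *$\mathcal P(r,T)$ contains a spectral-norm $\rho$-net whose elements can be named with $O(dr\log(2+T/(r\rho)))$ bits.*

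We also fix a $1/4$-net $\mathcal U$ of the unit sphere with at most $9^d$ points. Every symmetric $Z$ satisfies $\|Z\|_2\le2\max_{u\in\mathcal U}|u^\top Zu|$.

### 2.3 Gaussian Width

The Gaussian width of a set $K$ is $w(K)=\mathbb E\sup_{x\in K}\langle g,x\rangle$, where $g$ is standard Gaussian. Orthogonal projections do not increase it. We use the following facts from [12, Chapters 5, 7 and 9].

- **Sudakov's inequality.** $K$ can be covered by $\exp(O(w(K)^2/\rho^2))$ balls of radius $\rho$.
- **Matrix deviation.** If $T=-T$ and $\Gamma$ is a standard Gaussian matrix with $k$ rows, then $\mathbb E\sup_{x\in T}\big||\Gamma x|-\sqrt k|x|\big|=O(w(T))$.
- **Concentration.** A centered $1$-Lipschitz function of a standard Gaussian vector exceeds $t$ with probability at most $e^{-t^2/2}$. A centered $1$-Lipschitz function of a uniform element of $SO(k)$, in the Frobenius metric, is $O(k^{-1/2})$-subgaussian.

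Here $E\in\mathbb R^k$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle v,E\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$. Averaging this inequality over $v=g/(\sqrt2\sigma)$ gives

$$\mathbb Ee^{|E|^2/(4\sigma^2)}\le2^{k/2},\qquad \Pr[|E|>\lambda\sigma\sqrt k]\le e^{-\lambda^2k/8}\quad(\lambda\ge2).\tag{1}$$

**Lemma 2.2.** *For every compact $K$ and $k\ge1$, there is a linear map $\Phi$ into $\mathbb R^k$ with $w(\Phi K)\le c_0w(K)$ and*

$$|x-y|\le|\Phi(x-y)|+c_0w(K)/\sqrt k\qquad\text{for all }x,y\in K.$$

Lemmas 2.1 and 2.2 are proved in Appendix A.1.

## 3 Our Method

We first estimate the mean of a stream of known length whose points lie in a compact convex set $K\ni0$.

### 3.1 High-Level Ideas

Suppose that $K\subset\mathbb R^k$ has width at most $w$. By Sudakov's inequality, $O(k)$ bits locate a point of $K$ to within $w/\sqrt k$. At this precision, however, we can afford only a constant number of roundings.

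We therefore cut the stream into a constant number of blocks and treat each block by two recursive calls in dimension $k/4$. The first call locates the block mean roughly. The second removes the bias of that estimate, so that errors from different blocks average out. The total dimension of the active calls halves at each level.

Geometrically shrinking levels are used in the KLL quantile sketch [6]. The correction is the debiasing step of high-dimensional regression [5].

### 3.2 Algorithm Description

**Algorithm 1: Mean$(K,w)$.** The input points lie in $K\subset\mathbb R^k$, where $k$ is a power of four, $w>0$ and $w(K)\le w$.

If $k=1$, then $K\subset[-3w,3w]$. Choose nine independent uniform positions in the stream, round each chosen value without bias to $\pm3w$, and return their average.

If $k\ge4$, take $\Phi$ into $\mathbb R^{k/4}$ from Lemma 2.2 and set $s=0$. Split the stream into $b$ equal blocks, where $b$ is a large absolute constant. For each block, using fresh randomness:

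1. Let $U$ be the first $k/4$ rows of a uniform element of $SO(k)$.
2. Run Mean$(\Phi K,c_0w)$ on the points $\Phi x_t$ and, independently and in parallel, Mean$(UK,w)$ on the points $Ux_t$. Call the outputs $p$ and $p'$.
3. Choose $z\in K$ minimizing $|\Phi z-p|$, and put $\tilde y=z+4U^\top(p'-Uz)$.
4. Replace $s$ by $s+\tilde y/b$, rounded to the lattice $\frac w{kb}\mathbb Z^k$. Round each coordinate independently and without bias to an adjacent lattice value.

Return $s$.

Repeating every input $b^{\log_4k}$ times makes all splits exact. The sets and maps depend only on the time and the random string, so only the accumulators occupy memory.

### 3.3 Analysis

**Lemma 3.1.** *The error of Mean$(K,w)$ is $(w/k)$-subgaussian. The procedure can be run in $O(k)$ bits if it is allowed to abort with probability at most $e^{-k}$.*

One further projection removes the dependence on the ambient dimension.

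**Theorem 3.2.** *Let $K\ni0$ be a compact convex subset of a Euclidean unit ball, with $w(K)\le w$ and $w\ge1$. Let $M$ be a power of four. For streams in $K$ of any known length, there is an $O(M)$-bit estimator $\hat y$ of the mean $\bar x$ such that, for every unit vector $v$ and every $0<s\le M$,*

$$\Pr\big[|\langle v,\hat y-\bar x\rangle|>c_1w\sqrt s/M\big]\le9e^{-s}.$$

**Corollary 3.3.** *For all integers $\ell,n\ge1$, an $O(d\ell)$-bit sketch can read $n$ rows of norm at most one, forming a matrix $A$, and return a PSD matrix $\hat\Sigma$ of trace at most $n$. Its relative error $\eta=\|\hat\Sigma-A^\top A\|_2/n$ satisfies*

$$\mathbb Ee^{d\ell\eta}\le e^{c_2d}.$$

The proofs are in Appendices A.2 and A.3.

## 4 Sequence-Based Model

### 4.1 Algorithm Description

Let $\ell$ be the least power of two that is at least $36(2c_2+12)/\varepsilon$. We may assume $N\ge\ell$, by feeding each row a constant number of times and rescaling. Put $\theta=\varepsilon N/36\ge1$. The stream is divided into *epochs* of $N$ rows, and each epoch starts afresh.

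**Data structures.** An epoch is split into $J$ segments of length $n$, padded at the end with zero rows. There are two cases.

- If $\lceil\log(1/\delta)/d\rceil\le N/\ell$, take $J=\lceil\log(1/\delta)/d\rceil$ and $n=\lceil N/J\rceil$. Each segment uses an independent sketch from Corollary 3.3.
- Otherwise take $n=\ell$ and $J=\lceil N/\ell\rceil$. Each segment uses deterministic binary merging. The summary of a dyadic block of $s$ rows is the sum of the summaries of its halves, or the row's outer product if $s=1$, rounded in $\mathcal P(s,s)$ to precision $(s/\ell)^2$.

In both cases $Jn\le2N$ and $J=O(1+\Lambda)$. We also keep a matrix $F$, initially zero, and a log of timestamped snapshots $\pm\theta uu^\top$ with $u\in\mathcal U$. Let $D_t$ be the sum of the snapshots recorded up to time $t$ of the epoch.

**Update algorithm.** Pass the new row to the current segment sketch. When segment $j$ ends, add its estimate to $F$, apply the FD step, and round in $\mathcal P(\ell,jn)$ to precision $n/\ell$.

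The multiples of $\lceil\theta\rceil$ within an epoch are *checkpoints*. At a checkpoint $t$, finish a copy of the current segment sketch, if a segment is in progress, by feeding it zero rows. Add its estimate to $F$ to obtain $\hat\Sigma_t$. Then, while some $u\in\mathcal U$ and sign $\chi$ satisfy

$$\chi\,u^\top(\hat\Sigma_t-D_t)u\ge2\theta,$$

record the snapshot $\chi\theta uu^\top$. Stop recording if the log exceeds $468/\varepsilon$ entries. This is a signed, discretized form of the snapshots in [7, 18].

**Query algorithm.** Retain the log $D'$ of the previous epoch, which is empty at the start. At time $t$ of the current epoch, form $D_t+D'_N-D'_t$ and set its negative eigenvalues to zero. Return a factor $B$ of the result. It needs only $O(1/\varepsilon)$ rows.

### 4.2 Analysis

**Theorem 4.1.** *Under the assumptions of Theorem 1.1, this algorithm uses $O(\frac d\varepsilon\log(2+\Lambda))$ bits. Each epoch has a failure event of probability at most $\delta/2$, and an answer is correct whenever neither its epoch nor the previous one fails.*

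The proof is in Appendix A.4. Appendix A.5 removes the free clock and random string.

## 5 Space Lower Bound

We prove the lower bound against a fixed distribution. Fixing the random string by averaging then gives the lower half of Theorem 1.1.

**Theorem 5.1.** *Under the assumptions of Theorem 1.1, there is a distribution on streams of $N$ unit rows with the following property. Every deterministic sketch that achieves covariance error at most $\varepsilon N$ with probability at least $1-\delta$ over this distribution uses $\Omega(\frac d\varepsilon\log(2+\Lambda))$ bits.*

The main step is a bound for estimating the mean of a stream of sign matrices.

**Theorem 5.2.** *Let $q,m\ge1$, let $L$ be odd, and put $n=64^L$. There is a distribution on $X_1,\dots,X_n\in\{\pm1\}^{q\times m}$ with the following property. Suppose that a deterministic $S$-bit algorithm outputs $Y\in[-1,1]^{q\times m}$ and that, except with probability $2^{-mn}$, every row of $Y-\frac1n\sum_tX_t$ has norm at most $\sqrt m/20$. Then $S\ge qmL/100$.*

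The input fluctuates at $L$ time scales. A small state forgets most of these fluctuations. In one row, we align the forgotten fluctuations with a common random vector, while keeping the output independent of that vector. This costs only $O(m)$ bits of conditioning per block, so the algorithm must still be accurate, which gives the bound.

Adding information over time scales follows [2, 3], and selecting one row is a direct sum step as in [1]. The coupling in Lemma 5.4 is Marton's [9].

### 5.1 The Hard Distribution

Take a complete $64$-ary tree of depth $L$ whose leaves are the times $1,\dots,n$. Identify a node with its interval of leaves. Each internal node $I$ draws independent uniform labels

$$\xi_I,\ \zeta_{I,1},\dots,\zeta_{I,32}\in\{\pm1\}^{q\times m}.$$

The edges to its first 32 children all carry $\xi_I$. The other 32 edges carry $\zeta_{I,1},\dots,\zeta_{I,32}$. Let $\mu_I$ be the sum of the edge labels from the root to $I$. The input at time $t$ is $X_t=\operatorname{sgn}(\mu_t)$, taken entrywise.

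Let $V_t$ be the algorithm's state after time $t$. For any node $I$, let $V_I^-$ and $V_I^+$ be the states just before and just after its interval. Its *context* is $C_I=(\mu_I,V_I^-,V_I^+)$. We write $\operatorname{avg}_j$ for an average over the nodes at depth $j$.

**Lemma 5.3.** $\displaystyle\sum_{j=0}^{L-1}\operatorname{avg}_j\mathrm I(\xi_I;C_I)\le2S$.

*Proof.* Fix a leaf $t$. Let $I_1\supset\dots\supset I_r$ be the internal nodes that contain $t$ in their second half. Let $Z$ consist of all labels other than $\xi_{I_1},\dots,\xi_{I_r}$.

The label $\xi_{I_a}$ affects only the first half of $I_a$. That half precedes both $t$ and $I_{a+1}$. Hence:

- $\mu_{I_a}$ is determined by $Z$;
- $V_{I_a}^-$ is determined by $Z,\xi_{I_1},\dots,\xi_{I_{a-1}}$;
- $V_{I_a}^+$ is determined by $Z$ and $V_t$.

By data processing, independence of the labels, and the chain rule,

$$\sum_a\mathrm I(\xi_{I_a};C_{I_a})\le\sum_a\mathrm I(\xi_{I_a};V_t\mid Z,\xi_{I_1},\dots,\xi_{I_{a-1}})\le H(V_t)\le S.$$

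Now average over $t$. Each internal node is counted by exactly half of its leaves. ∎

The rows of $\xi_I$ are independent, so their mutual informations with $C_I$ sum to at most $\mathrm I(\xi_I;C_I)$. We can therefore fix one row index, denoted by a star, such that $\iota_I=\mathrm I(\xi_I^*;C_I)$ satisfies

$$\sum_j\operatorname{avg}_j\iota_I\le2S/q.\tag{2}$$

### 5.2 Aligning the Forgotten Labels

**Lemma 5.4.** *The pair $(\xi_I^*,C_I)$ can be coupled with a uniform $\sigma_I\in\{\pm1\}^m$ that is independent of $C_I$, so that $p_a=\Pr[\xi^*_{I,a}\ne\sigma_{I,a}\mid C_I]$ satisfies $\mathbb E\sum_ap_a^2\le\iota_I/2$.*

*Proof.* Condition on $C_I$ and generate the coordinates in order. Let $\pi_a$ be the probability that $\xi^*_{I,a}=1$ given the earlier coordinates of $\xi_I^*$. Draw a fresh uniform $u_a\in[0,1]$. Set $\xi^*_{I,a}=1$ exactly when $u_a\le\pi_a$, and $\sigma_{I,a}=1$ exactly when $u_a\le1/2$.

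Then $p_a=\mathbb E[|\pi_a-1/2|\mid C_I]$. Jensen's inequality, Pinsker's inequality and the chain rule bound $2\sum_ap_a^2$ by the relative entropy of the conditional law of $\xi_I^*$ with respect to the uniform law. The expectation of that relative entropy is $\iota_I$. ∎

At each internal node, draw $\sigma_I$ given $(\xi_I^*,C_I)$ from this coupling, using independent auxiliary randomness. Call the resulting law $P$. Let $Q$ be $P$ conditioned on the event that all internal nodes of the same depth have the same $\sigma_I$. Under $Q$, write $\tau_j$ for the common value at depth $j$.

**Lemma 5.5.** *The following hold.*

1. *$Q(\mathcal E)\le2^{mn/63}P(\mathcal E)$ for every event $\mathcal E$.*
2. *Under $Q$, the vectors $\tau_0,\dots,\tau_{L-1}$ are independent and uniform, and are jointly independent of $Y$.*
3. *The contexts and the vectors $\sigma_I$ along any one root-to-leaf path have the same joint law under $P$ and $Q$.*

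*Proof.* Fix an internal node $I$. Let $\Omega$ be the labels and auxiliary randomness in its subtree, including those at $I$. Let $\Omega'$ be all remaining labels and auxiliary randomness.

The pair $(\mu_I,V_I^-)$ is a function of $\Omega'$, and $V_I^+$ is a function of $(\mu_I,V_I^-,\Omega)$. Since $\Omega$ and $\Omega'$ are independent, the conditional law of $\Omega$ given $(\Omega',V_I^+)$ depends only on $C_I$.

Now reveal the root context and visit the internal nodes in breadth-first order. At $I$, reveal $\sigma_I$ and then the contexts of its children. Everything revealed earlier is a function of $(\Omega',V_I^+)$. Everything revealed at $I$ is a function of $(C_I,\Omega)$. The law of the new variables given the old ones therefore depends only on $C_I$. By Lemma 5.4, $\sigma_I$ is uniform under this law.

Thus the joint law under $P$ of all contexts and all $\sigma_I$ can be sampled in two stages. First draw the root context and all the $\sigma_I$ independently. Then work down the tree, drawing the children's contexts at $I$ from a law that depends only on $(C_I,\sigma_I)$.

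The conditioning that defines $Q$ affects only the first stage. There are fewer than $n/63$ internal nodes, which gives part 1. The root context determines $Y$, which gives part 2. A path meets one node of each depth, so its vectors $\sigma_I$ remain independent and uniform, which gives part 3. ∎

### 5.3 Proof of Theorem 5.2

**Expanding the majority.** Let $\epsilon_1,\dots,\epsilon_L$ be independent uniform signs, with partial sums $Z_j$. Define

$$f_j(z)=\mathbb E\operatorname{sgn}(z+\epsilon_{j+1}+\dots+\epsilon_L),\qquad h_j(z)=\tfrac12\big(f_{j+1}(z+1)-f_{j+1}(z-1)\big).$$

Then $f_{j+1}(z+\epsilon)=f_j(z)+h_j(z)\epsilon$ for $\epsilon=\pm1$. Hence $\operatorname{sgn}Z_L=\sum_{j<L}h_j(Z_j)\epsilon_{j+1}$, and the terms are orthogonal. Put $\alpha_j=\mathbb Eh_j(Z_j)$ and $\beta_j=(\mathbb Eh_j(Z_j)^2)^{1/2}$. Since $\alpha_j=\mathbb E[\epsilon_{j+1}\operatorname{sgn}Z_L]$,

$$\sum_j\beta_j^2=1,\qquad\sum_j\alpha_j=\mathbb E|Z_L|\ge\frac{(\mathbb EZ_L^2)^{3/2}}{(\mathbb EZ_L^4)^{1/2}}\ge\sqrt{L/3}.\tag{3}$$

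**One node.** Let $I$ have depth $j<L$, and let $\bar X_I^*$ be the average of $X_t^*$ over $t\in I$. Applying the expansion in each coordinate gives

$$\bar X_I^*=f_j(\mu_I^*)+\tfrac12h_j(\mu_I^*)\odot\xi_I^*+E_I.$$

Here $\odot$ is the entrywise product, and $E_I$ collects the terms of the labels $\zeta_{I,a}$ and of all labels below $I$. Terms belonging to different labels are orthogonal. A node $s$ levels below $I$ has weight $64^{-s}$, and there are $64^s$ such nodes. Therefore $\mathbb E_P|E_I|^2=m\gamma_j^2$, where

$$\gamma_j^2=\frac{\beta_j^2}{128}+\Big(\frac14+\frac1{128}\Big)\sum_{s=1}^{L-1-j}64^{-s}\beta_{j+s}^2.$$

By (3), $\sum_j\gamma_j^2\le\frac1{128}+\frac{33}{128\cdot63}<\frac1{64}$, so $\sum_j\gamma_j\le\sqrt L/8$.

The vector $\sigma_I$ is centered and independent of $\mu_I$, so it is uncorrelated with $f_j(\mu_I^*)$. Also $h_j(\mu_I^*)$ is a function of $C_I$. Lemma 5.4 and Cauchy–Schwarz give

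$$\begin{aligned}\mathbb E_P\langle\bar X_I^*,\sigma_I\rangle&=\frac{m\alpha_j}2-\mathbb E_P\sum_ah_j(\mu_{I,a}^*)\,p_a+\mathbb E_P\langle E_I,\sigma_I\rangle\\&\ge\frac{m\alpha_j}2-\beta_j\sqrt{m\iota_I/2}-m\gamma_j.\end{aligned}\tag{4}$$

**All scales together.** Let $\bar X=\frac1n\sum_tX_t$ and $G=\sum_j\tau_j$. Applying Lemma 5.5(3) to each leaf gives

$$\mathbb E_Q\langle\bar X^*,\tau_j\rangle=\operatorname{avg}_j\mathbb E_P\langle\bar X_I^*,\sigma_I\rangle.$$

Sum (4) over the depths and use (2), (3) and Cauchy–Schwarz:

$$\mathbb E_Q\langle\bar X^*,G\rangle\ge\Big(\frac1{2\sqrt3}-\frac18\Big)m\sqrt L-\sqrt{mS/q}\ \ge\ 0.16\,m\sqrt L-\sqrt{mS/q}.$$

By Lemma 5.5(1), the algorithm fails under $Q$ with probability at most $2^{-62mn/63}\le2^{-62}$. By Lemma 5.5(2), $\mathbb E_Q\langle Y^*,G\rangle=0$ and $\mathbb E_Q|G|^2=mL$. Therefore

$$\mathbb E_Q\langle\bar X^*,G\rangle=\mathbb E_Q\langle\bar X^*-Y^*,G\rangle\le\sqrt{\frac m{400}+4m\,2^{-62}}\;\sqrt{mL}\le0.06\,m\sqrt L.$$

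Comparing the two bounds gives $\sqrt{mS/q}\ge m\sqrt L/10$, that is, $S\ge qmL/100$. ∎

### 5.4 Proof of Theorem 5.1

Put $q=\lfloor1/(100\varepsilon)\rfloor$ and $m=d-q$, so that $qm=\Theta(d/\varepsilon)$. For an integer $1\le n\le\varepsilon N$, let $r=\lfloor N/(qn)\rfloor$. Then $rqn\ge N/2$.

Begin the stream with $N-rqn$ copies of the first basis vector. Encode each $X_t\in\{\pm1\}^{q\times m}$ by $r$ copies of each of the unit rows

$$\frac1{\sqrt2}\Big(e_i,\ \frac{X_t[i,\cdot]}{\sqrt m}\Big)\in\mathbb R^q\times\mathbb R^m,\qquad i=1,\dots,q.$$

The upper right $q\times m$ block of $A_W^\top A_W$ equals $\frac{rn}{2\sqrt m}\bar X$. Rescale the same block of $B^\top B$ and clip its entries to $[-1,1]$ to obtain $Y$. If the sketch is correct, every row of $Y-\bar X$ has norm at most

$$\frac{2\sqrt m}{rn}\,\varepsilon N\le4\varepsilon q\sqrt m\le\frac{\sqrt m}{25}.$$

If $\Lambda\ge64$, choose the largest odd $L$ with $n=64^L\le\Lambda$. Then $L\ge(\log\Lambda)/18$ and $\delta\le2^{-dn}\le2^{-mn}$. Theorem 5.2 gives $S=\Omega(\frac d\varepsilon\log\Lambda)$.

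If $\Lambda<64$, take $n=1$ and a uniform $X_1$. With probability at least $2/3$, the signs of $Y$ differ from $X_1$ in at most $qm/625$ entries. A Hamming ball of this radius has at most $2^{qm/2}$ points. Hence $2^{S+qm/2}\ge\frac23\,2^{qm}$, and $S=\Omega(d/\varepsilon)$. ∎

### 5.5 Long Runs

A window sketch is queried continually, so one may ask that it never err during a long run.

**Corollary 5.6.** *Let $\varepsilon\le1/100$, $d,N\ge1/\varepsilon$ and $T\ge N$. Answering all windows of a fixed stream of $T$ unit rows correctly, with overall probability at least $2/3$, takes*

$$\Theta\Big(\frac d\varepsilon\log\big(2+\min\{\varepsilon N,\ \log(T/N)/d\}\big)\Big)\ \text{bits}.$$

*Proof.* For the upper bound, apply Theorem 4.1 with $\delta=1/(3\lceil T/N\rceil)$ and take a union bound over the epochs.

For the lower bound, put $k=\lfloor T/N\rfloor$ and $\delta=\min\{1/3,1/k\}$. Feed the sketch $k$ independent streams from Theorem 5.1, and fix a random string that succeeds with probability at least $2/3$. Suppose that, from every state at every boundary, the next stream caused failure with probability above $\delta$. The success probability would then be below $(1-\delta)^k\le2/3$. So some state starts a sketch to which Theorem 5.1 applies. ∎

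## 6 Conclusion

For unit rows and sequence-based windows, with $\varepsilon\le1/100$ and $d,N\ge1/\varepsilon$, Theorem 1.1 shows how far the memory of DS-FD can be reduced. A deterministic sketch needs $\Theta(\log(2+\varepsilon N))$ bits for each of $d/\varepsilon$ numbers. Randomization reduces this to a constant, down to failure probability $2^{-O(d)}$ and no further.

The lower bound also applies to the unnormalized and time-based models, since they contain this one. We have not determined their bit complexity, or whether our upper bound can be attained with fast updates.

## A Appendix

### A.1 Proofs of Lemmas 2.1 and 2.2

*Lemma 2.1.* Order the eigenvalues decreasingly. For each power of two $s\le r$, group those with indices $s,\dots,2s-1$. This part of the matrix equals $H^\top H$ for some $H\in\mathbb R^{s\times d}$ with $\|H\|_2\le\sqrt{T/s}$.

On this ball, the map $H\mapsto H^\top H$ is $2\sqrt{T/s}$-Lipschitz. By the volumetric bound, a set of $(1+16Tr/(\rho s^2))^{sd}$ matrices approximates the group to within $\rho s/(4r)$. These errors sum to at most $\rho/2$. The logarithms of the set sizes sum to at most

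$$\sum_s sd\,\big[\log(1+16T/(r\rho))+2\log(r/s)\big]=O\big(dr\log(2+T/(r\rho))\big).$$

Moving the centers into $\mathcal P(r,T)$ at most doubles the radius. ∎

*Lemma 2.2.* Take $\Phi=\Gamma/\sqrt k$ with $\Gamma$ standard Gaussian. For fixed $g\in\mathbb R^k$, the vector $\Gamma^\top g$ is $|g|$ times a standard Gaussian vector. Hence $\mathbb Ew(\Phi K)\le w(K)$. Matrix deviation applied to $K-K$ gives

$$\mathbb E\sup_{x\in K-K}\big||\Phi x|-|x|\big|=O(w(K)/\sqrt k).$$

By Markov's inequality, some $\Phi$ meets both bounds up to a factor of three. ∎

### A.2 Proof of Lemma 3.1

**Error.** We use induction on $k$. For $k=1$, each centered sample is $3w$-subgaussian by Hoeffding's lemma. The average of nine is therefore $w$-subgaussian.

Let $k\ge4$ and $\sigma=w/k$. For a block with mean $y$, write $p=\Phi y+E_1$ and $p'=Uy+E_2$. By induction, $E_1$ is $4c_0\sigma$-subgaussian, and $E_2$ is $4\sigma$-subgaussian given $(U,z)$. We have

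$$\tilde y-y=H+4U^\top E_2,\qquad H=(4U^\top U-I)(y-z).$$

The choice of $z$ gives $|\Phi(y-z)|\le2|E_1|$. By Lemma 2.2,

$$R:=|y-z|\le2|E_1|+2c_0\sigma\sqrt k.$$

So (1) gives $\mathbb Ee^{R^2/a}\le e^k$ for $a=512c_0^2\sigma^2$.

Fix $v$ and condition on $z$, which is independent of $U$. The variable $\langle v,H\rangle$ is centered, because $\mathbb EU^\top U=I/4$. It is bounded by $3|v|R$, and it is an $8|v|R$-Lipschitz function of the rotation. By concentration on $SO(k)$,

$$\mathbb E\big[e^{\langle v,H\rangle}\mid z\big]\le\exp\big(\min\{c_3|v|^2R^2/k,\ 3|v|R\}\big).$$

If $c_3a|v|^2\le k$, the first bound and Jensen's inequality give $\mathbb Ee^{\langle v,H\rangle}\le e^{c_3a|v|^2}$. Otherwise, use $3|v|R\le R^2/a+3a|v|^2$ to get

$$\mathbb Ee^{\langle v,H\rangle}\le e^{k+3a|v|^2}\le e^{(c_3+3)a|v|^2}.$$

Thus $\tilde y-y$ is $O(\sigma)$-subgaussian, with a constant independent of $b$.

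The rounding error is conditionally $(\sigma/b)$-subgaussian. Each block therefore adds an error that is $O(\sigma/b)$-subgaussian given the earlier blocks. After any number of blocks, the accumulated error is $O(\sigma/\sqrt b)$-subgaussian. Choose $b$ so that this parameter is at most $\sigma$.

**Space.** Consider a call at recursion depth $h$, with set $K'$, width bound $w'$ and dimension $k'=k/4^h\ge4$. Its exact partial sums lie in $K'$, since $K'$ is convex and contains zero. Abort if its accumulator is ever farther than $\lambda4^hw'/\sqrt{k'}$ from $K'$, where $\lambda$ is a large constant.

Given the maps chosen above it, the call runs on a fixed stream. By (1), one accumulator update causes an abort with probability at most $\exp(-\lambda^24^hk/8)$. There are $b(2b)^h$ updates at depth $h$. For large $\lambda$, the total abort probability is at most $e^{-k}$.

By Sudakov's inequality, $e^{O(k')}$ balls of radius $w'/\sqrt{k'}$ cover $K'$. Enlarge each radius by the permitted distance. A volume comparison shows that an enlarged ball contains $(O(\lambda b4^h))^{k'}$ lattice points. The accumulator therefore takes $O(k'(h+1))$ bits. A base call takes $O(1)$ bits.

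At most $2^h$ calls are active at depth $h$, so the total is

$$\sum_h2^h\cdot O\big(k4^{-h}(h+1)\big)=O(k).\qquad∎$$

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

*Theorem 3.2.* Take $\Phi$ into $\mathbb R^M$ from Lemma 2.2, and run Mean$(\Phi K,c_0w)$ on the points $\Phi x_t$. Choose $z\in K$ so that $\Phi z$ is nearest to the output. By (1) with $\lambda=3$,

$$|\bar x-z|\le7c_0w/\sqrt M$$

except with probability $e^{-M}$.

Independently, let $\Psi=\Gamma/\sqrt M$, where $\Gamma$ is standard Gaussian with $M$ rows. Then $\mathbb Ew(\Psi K)\le w$. Since $K$ lies in the unit ball,

$$|w(\Psi K)-w(\Psi'K)|\le\mathbb E|(\Psi-\Psi')^\top g|\le\|\Psi-\Psi'\|_F.$$

Gaussian concentration gives $w(\Psi K)\le w+2\le3w$ except with probability $e^{-2M}$. Abort if this fails. Otherwise run Mean$(\Psi K,3w)$ in parallel with the first call, and write its output as $p'=\Psi\bar x+E$.

Return $\hat y=z+\Psi^\top(p'-\Psi z)$, or zero after any abort. Without an abort,

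$$\langle v,\hat y-\bar x\rangle=\langle v,(\Psi^\top\Psi-I)(\bar x-z)\rangle+\langle\Psi v,E\rangle.$$

Given $z$, the first term is an average of $M$ independent centered variables of subexponential norm $O(|\bar x-z|)$. For $s\le M$, Bernstein's inequality bounds its magnitude by $O(|\bar x-z|\sqrt{s/M})$ except with probability $2e^{-s}$.

For the second term, $|\Psi v|\le3$ except with probability $e^{-2M}$. Given such a $\Psi$, Lemma 3.1 bounds its magnitude by $9w\sqrt{2s}/M$ except with probability $2e^{-s}$.

Including the two possible aborts of Mean, the failure probabilities sum to at most $9e^{-s}$. ∎

*Corollary 3.3.* Give the symmetric matrices the Frobenius inner product, and take

$$K=\{\Sigma\succeq0:\operatorname{tr}\Sigma\le1\}.$$

Its width is at most the expected spectral norm of a $d\times d$ standard Gaussian matrix, which is at most $2\sqrt d$. Apply Theorem 3.2 to the outer products of the rows, with $d\ell\le M<4d\ell$. Replace the output by a nearest point of $K$ in spectral norm, and multiply by $n$. The replacement at most doubles the error and ensures $\eta\le1$.

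A union bound over $v=uu^\top$ with $u\in\mathcal U$ gives

$$\Pr[M\eta>8c_1\sqrt{ds}]\le9^{d+1}e^{-s}\qquad(0<s\le M).$$

Put $Z=M\eta-32c_1^2d$. Since $8c_1\sqrt{ds}\le s/2+32c_1^2d$, we have $\Pr[Z>x]\le9^{d+1}e^{-2x}$ for $0<x\le M/2$. Also $Z\le M$. Splitting the integral at $M/2$,

$$\mathbb Ee^Z\le1+\int_0^Me^x\Pr[Z>x]\,dx\le1+2\cdot9^{d+1}.$$

Hence $\mathbb Ee^{d\ell\eta}\le\mathbb Ee^{M\eta}\le e^{O(d)}$. ∎

### A.4 Proof of Theorem 4.1

**Space.** The randomized segment sketch uses $O(d\ell)$ bits. The deterministic one holds at most one block of each size $s$. By Lemma 2.1, it uses $\sum_sO(ds\log(2+\ell^2/s^2))=O(d\ell)$ bits. The same lemma stores $F$ in $O(d\ell\log(2+J))$ bits.

Each log has $O(1/\varepsilon)$ entries. An entry takes $O(d)$ bits, including the index of its checkpoint. The total is $O(\frac d\varepsilon\log(2+\Lambda))$.

**Checkpoint estimates.** Let $\Sigma_t$ be the sum of the outer products of the first $t$ rows of the epoch. Let $\lambda_j$ be the shrinkage in the $j$-th FD step.

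A segment estimate adds at most $n$ to the trace of $F$. A rounding adds at most $2n$, since its error has rank at most $2\ell$ and norm at most $n/\ell$. Thus $\ell\sum_j\lambda_j\le3Jn$. Shrinking and rounding together contribute error at most $4Jn/\ell\le8N/\ell$.

At a fixed checkpoint, the remaining error is at most $n\sum_j\eta_j$. Here the $\eta_j$ are the relative errors of at most $J$ independent segment sketches, each run on a fixed input.

In the deterministic case, a segment has absolute error at most $\sum_s(\ell/s)(s/\ell)^2<2$, so $\eta_j\le2/\ell$. In the randomized case, Corollary 3.3 and Markov's inequality give

$$\Pr\Big[\sum_j\eta_j>(c_2+2)J/\ell\Big]\le e^{-2dJ}.$$

An epoch has at most $36/\varepsilon\le36d$ checkpoints. In the randomized case, $36d\,e^{-2dJ}\le\delta/2$, because $d\ge100$ and $dJ\ge\log(1/\delta)$. So in both cases, except with probability $\delta/2$, every checkpoint satisfies

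$$\|\hat\Sigma_t-\Sigma_t\|_2\le(2c_2+12)N/\ell\le\theta.\tag{5}$$

The epoch fails if (5) is violated. Assume from now on that it does not fail.

**Snapshots.** First ignore the cap on the log, and put $R_t=\Sigma_t-D_t$. When a snapshot is recorded, (5) gives $\chi u^\top R_tu\ge\theta$. The snapshot therefore lowers $\|R_t\|_F^2$ by at least $\theta^2$, and the loop terminates.

On termination, $\|\hat\Sigma_t-D_t\|_2\le4\theta$, so $\|R_t\|_2\le5\theta$. At any other time, fewer than $\theta$ rows have arrived since the last checkpoint or the start of the epoch. Thus $\|R_t\|_2\le6\theta$ after every update.

A new row consequently raises $\|R_t\|_F^2$ by at most $12\theta+1\le13\theta$. There are at most $13N/\theta=468/\varepsilon$ snapshots, so the cap is never exceeded.

**Queries.** The matrix $D_t+D'_N-D'_t$ is within $18\theta$ of the PSD matrix $A_W^\top A_W$. Removing its negative eigenvalues moves it by at most $18\theta$. The total error is at most $36\theta=\varepsilon N$. ∎

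### A.5 Removing the Clock and the Random String

We use Newman's argument [11] on each randomized segment. Round every row to a fixed $\varepsilon/10$-net of the sphere, and run the algorithm with accuracy $\varepsilon/2$. This only doubles the number of checkpoints, which the union bound in A.4 absorbs. The rounding changes a window's covariance by at most $\varepsilon N/5$.

A segment now has $\exp(O(Nd\log(1/\varepsilon)))$ possible inputs, including zero-padded ones. The variable $e^{d\ell\eta}$ lies in $[1,e^{d\ell}]$. By Hoeffding's inequality and a union bound, there is a list of $Ne^{O(d\ell)}$ random strings over which its average is at most $e^{c_2d}+1$ for every input.

Each segment draws and stores a fresh uniform index into this list, at a cost of $O(d\ell+\log N)$ bits. Corollary 3.3 then holds with a larger $c_2$. The algorithm now needs the time only modulo $N$, which takes another $O(\log N)$ bits. ∎
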